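# A SHORT PROOF OF CORRECTNESS FOR MARKOV BLANKET DISCOVERY WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Markov Blanket of a variable is a natural feature set from which to impute its missing values. Liu & Constantinou (2023) showed that their MBFS algorithm recovers this set from incomplete data. Their proof treats the Grow and Shrink steps separately and classifies the paths that pass through missingness indicators. In this paper, we replace that analysis with one inclusion: once the indicators that are not being conditioned on are deleted from the graph, the conditioning set contains the Markov Blanket of the target. The inclusion is read directly from the tests that discarded the other variables, and it gives both bounds needed on the output. The proof is self-contained and applies to the same algorithm under the hypotheses used in the original proof.

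## 1 INTRODUCTION

Incomplete data are common in empirical work, and whether a value is missing may depend on observed values, on unobserved values, or on neither (Rubin, 1976). Mohan et al. (2013) represent these mechanisms by an *m-graph*, a Bayesian network with an additional indicator node for each partially observed variable. Liu & Constantinou (2023) proposed to impute a variable from its Markov Blanket (MB) in this graph. Their Markov Blanket Feature Selection (MBFS) algorithm runs the Grow and Shrink (GS) algorithm on the data variables, and then searches for the parents of the indicators. Their main theorem, Proposition 2 of that paper, states that the output is exactly the MB.

For complete data, the correctness of GS has a short proof (Margaritis, 2003). Grow produces a superset of the MB, given which every surplus variable is independent of the target, and so Shrink removes the surplus. Peña et al. (2007) and Amini et al. (2022) analyse algorithms of this kind through axioms for conditional independence (CI). These arguments concern one fixed distribution. MBFS instead uses *test-wise deletion*, in which each CI test keeps the rows where its own variables are observed, so the distribution changes from one test to the next.

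Test-wise deletion has been studied for structure learning. Strobl et al. (2017) showed that, under a restriction on the missingness mechanisms, a d-connection persists when further indicators are conditioned on. Tu et al. (2018) described the spurious edges that deletion creates in the PC algorithm, and gave a search for the parents of an indicator that corresponds to the second phase of MBFS. Witte et al. (2021) characterised when PC with test-wise deletion is correct. For MBFS itself, the only proof we know is that in Appendix B of Liu & Constantinou (2023).

In this paper, we give a simpler proof by examining the variables that GS has *discarded*. After Grow, the candidate set only decreases, so each of these variables was discarded by a test that conditioned on everything being conditioned on now. This places it outside the MB of the target in a suitable subgraph, where the complete-data reasoning applies. The deletion of unconditioned leaves is a standard device (Lauritzen et al., 1990), and our argument for the second phase is essentially that of Liu & Constantinou. Our contribution concerns the first phase, which occupies most of their proof.

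## 2 PRELIMINARIES

### 2.1 Bayesian networks

Let $\mathcal G$ be a finite Directed Acyclic Graph (DAG) whose nodes are random variables, and let $Pa(A)$ denote the parents of a node $A$. The Markov Blanket $MB_{\mathcal G}(A)$ consists of the other nodes that are adjacent to $A$ or share a child with $A$. An interior node of a path is a *collider* if both of its edges on the path point into it.

**D-separation:** A set $\boldsymbol Z$ *blocks* a path if it contains an interior non-collider of the path, or if some collider and all its descendants lie outside $\boldsymbol Z$. It *d-separates* two nodes $A,B\notin\boldsymbol Z$ if it blocks every path between them.

**Markov condition:** Given its parents, each node is independent of its remaining non-descendants.

We assume the Markov condition throughout. The only result we use without proof is its standard consequence: if $\boldsymbol Z$ d-separates $A$ and $B$, then $A\perp\!\!\!\perp B\mid\boldsymbol Z$ (Lauritzen et al., 1990).

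### 2.2 M-graphs and test-wise deletion

The nodes of an m-graph $\mathcal G$ are the data variables $\boldsymbol V$ and the indicators $\boldsymbol R$. Each partially observed $V_j\in\boldsymbol V$ has a binary indicator $R_j$, which is $0$ exactly when $V_j$ is observed. We write $\boldsymbol R_{\boldsymbol S}$ for the indicators of the partially observed variables in $\boldsymbol S$. The two structural assumptions are those of Liu & Constantinou (2023).

**Assumption 1.** *Indicators have no children.*

**Assumption 2.** *There is no edge $V_j\to R_j$.*

For $\boldsymbol S\subseteq\boldsymbol V$, we say that the test $(A,B\mid\boldsymbol S)$ *passes* if

$$A\perp\!\!\!\perp B\mid \boldsymbol S,\ \boldsymbol R_{\{A,B\}\cup\boldsymbol S}=\boldsymbol 0 .$$

Its *conditioning set* is $\boldsymbol S\cup\boldsymbol R_{\{A,B\}\cup\boldsymbol S}$. In every test considered here, this set contains neither $A$ nor $B$. As in the original theorem, tests are answered without sampling error, which presupposes that the retained rows have positive probability.

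**Faithfulness condition:** A test $(A,B\mid\boldsymbol S)$ passes only if its conditioning set d-separates $A$ and $B$.

This is the form in which Liu & Constantinou apply faithfulness throughout their proof, although their definition does not mention the event that the indicators equal zero. It follows from ordinary faithfulness together with the *faithful observability* of Tu et al. (2018). The reading matters: Appendix C shows that the theorem would be false if faithfulness were required only of CI statements that condition on whole variables.

The only consequence of faithfulness that we need concerns paths with one or two edges:

> **(F)** If $(A,B\mid\boldsymbol S)$ passes, then $A$ and $B$ are not adjacent, and they have no common child in the conditioning set.

Related local forms of faithfulness were isolated by Ramsey et al. (2006).

## 3 CORRECTNESS OF MARKOV BLANKET BASED FEATURE SELECTION

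Algorithm 1 restates MBFS for a target $X\in\boldsymbol V$. We make explicit two conventions of the original pseudo-code: a tested variable is not conditioned on, and $X$ is not added to its own MB. The original Grow step chooses the eligible variable with the lowest p-value, whereas our proof allows any choice.

**Algorithm 1** MBFS (Liu & Constantinou, 2023)

```
Input: target X        Output: candidate Markov Blanket C

▷ Phase 1 (GS on the data variables)
C ← ∅
while (X, U | C) does not pass for some U ∈ V − C − {X}        ▷ Grow
    add one such U to C
for each Y ∈ C                                                 ▷ Shrink
    if (X, Y | C − {Y}) passes, remove Y from C

▷ Phase 2 (parents of the indicators)
for each indicator R_j other than that of X
    P ← V − {V_j}
    for each U ∈ P
        if (R_j, U | S) passes for some S ⊆ P − {U}, remove U from P
    if X ∈ P, set C ← C ∪ {R_j} ∪ (P − {X})
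return C
```

Following Liu & Constantinou, the *intrinsic* MB, written $iMB(X)$, is the MB of $X$ in the subgraph induced by $\boldsymbol V$. Every parent lies in $\boldsymbol V$ by Assumption 1, so

$$MB_{\mathcal G}(X)=iMB(X)\ \cup\bigcup_{R_j:\ X\to R_j}\Big(\{R_j\}\cup\big(Pa(R_j)-\{X\}\big)\Big).\tag{1}$$

The difficulty is that Phase 1 need not return either $iMB(X)$ or $MB_{\mathcal G}(X)\cap\boldsymbol V$. For example, let $\boldsymbol V=\{X,U,V_j\}$ with only $V_j$ partially observed, and let the edges be $X\to R_j\leftarrow U$. Phase 1 then omits $U$, although $U\in MB_{\mathcal G}(X)$. If we add the edge $X\to V_j$, selecting $V_j$ brings $R_j$ into the conditioning set, and Phase 1 keeps $U$, although $U\notin iMB(X)$.

We therefore let the graph follow the algorithm, and keep only the indicators that are currently conditioned on. Proposition 1 records that the textbook screening property of the MB (Pearl, 1988) is available in any such graph.

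**Proposition 1.** *Under Assumption 1, let $\mathcal H$ be obtained from $\mathcal G$ by deleting any set of indicators. Consider a test $(A,B\mid\boldsymbol S)$ with conditioning set $\boldsymbol Z$, where $A$, $B$ and $\boldsymbol Z$ lie in $\mathcal H$. If $MB_{\mathcal H}(A)\subseteq\boldsymbol Z$, then the test passes.*

Appendix A gives the standard proof for completeness. Proposition 2 is the main theorem, and is proved in Appendix B.

**Proposition 2** (Liu & Constantinou, 2023). *Under Assumptions 1 and 2 and the faithfulness condition, MBFS returns $MB_{\mathcal G}(X)$ for every fully or partially observed variable $X\in\boldsymbol V$.*

## 4 COMPARISON WITH THE ORIGINAL PROOF

The original analysis of Phase 1 has three parts:

1. It follows Grow to show that $iMB(X)$ is collected.
2. It considers the first member of $iMB(X)$ that Shrink might remove, and shows that it is retained.
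3. It shows that surplus variables are removed by blocking each path to them. There are four cases, according to whether the path contains an indicator, whether its first step reaches one, and whether that indicator is conditioned on.

The last case requires a return to Grow and Shrink, to show that the indicator's other parent on the path was selected and has been retained.

In Appendix B, the single inclusion (2) replaces all three parts. It contains their observation about that other parent as a special case, because it treats data children and indicator children alike. Its proof involves no paths and no induction on the run, and it uses nothing about Grow beyond the stopping rule. The only path argument left is the textbook one in Appendix A, where missingness plays no role.

## 5 CONCLUSION

This paper gave a short proof that MBFS recovers the MB of a variable in an m-graph. The tests that discard variables already certify that the current conditioning set contains the target's MB in the relevant subgraph, and the correctness of the first phase follows from this fact. The proof also shows that (F) can replace faithfulness, and that the order in which variables are added or examined is immaterial. Like the original result, it concerns exact CI answers and makes no claim about finite samples.

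## A PROOF OF PROPOSITION 1

Deleting childless nodes changes neither the parents of the remaining nodes nor the directed paths between them. The remaining variables therefore satisfy the Markov condition for $\mathcal H$.

Take a path from $A$ to $B$ in $\mathcal H$, and recall that $B\notin\boldsymbol Z$. The node after $A$ lies in $MB_{\mathcal H}(A)\subseteq\boldsymbol Z$, so it blocks the path unless it is a collider. If it is a collider, the next node shares a child with $A$, and is a non-collider in $\boldsymbol Z$.

Hence $A\perp\!\!\!\perp B\mid\boldsymbol Z$. Restricting to the event that the indicators in $\boldsymbol Z$ are zero shows that the test passes. ∎

## B PROOF OF PROPOSITION 2

**Phase 1.** Let $\boldsymbol C$ be the candidate set at any moment from the end of Grow to the end of Shrink. Put $\boldsymbol Z=\boldsymbol C\cup\boldsymbol R_{\{X\}\cup\boldsymbol C}$, and let $\mathcal H$ be $\mathcal G$ with the indicators outside $\boldsymbol Z$ deleted. We claim that

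$$MB_{\mathcal H}(X)\subseteq\boldsymbol Z.\tag{2}$$

Any node $U\ne X$ of $\mathcal H$ outside $\boldsymbol Z$ is a data variable outside $\boldsymbol C$. It has therefore passed a test $(X,U\mid\boldsymbol S)$ with $\boldsymbol S\supseteq\boldsymbol C$, either when Grow stopped or when Shrink removed it. The conditioning set of that test contains $\boldsymbol Z$. By (F), no such $U$ is adjacent to $X$, so all children of $X$ in $\mathcal H$ lie in $\boldsymbol Z$. By (F) again, no such $U$ is a parent of one of these children. This proves (2).

Since deleting nodes can only reduce an MB, we have $iMB(X)\subseteq MB_{\mathcal H}(X)\subseteq MB_{\mathcal G}(X)$. Thus (2) gives $iMB(X)\subseteq\boldsymbol Z\cap\boldsymbol V=\boldsymbol C$. Moreover, when Shrink examines some $Y\notin MB_{\mathcal G}(X)$, its conditioning set $\boldsymbol Z-\{Y\}$ still contains $MB_{\mathcal H}(X)$, so $Y$ is removed by Proposition 1. Phase 1 therefore ends with

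$$iMB(X)\subseteq\boldsymbol C\subseteq MB_{\mathcal G}(X).\tag{3}$$

**Phase 2.** The parents of $R_j$ start in $\boldsymbol P$ by Assumptions 1 and 2, and stay there by (F). Since $R_j$ has no children, $MB_{\mathcal G}(R_j)=Pa(R_j)$. Every other $U\in\boldsymbol P$ therefore passes $(R_j,U\mid Pa(R_j))$, by Proposition 1 with $\mathcal H=\mathcal G$, and is removed. Hence $\boldsymbol P$ ends as $Pa(R_j)$.

The indicator of $X$, if there is one, is not a child of $X$ by Assumption 2. Phase 2 thus adds exactly the union over $R_j$ in (1). By (3), the output is $MB_{\mathcal G}(X)$. ∎

## C THE IMPLICATIONS OF NOT APPLYING FAITHFULNESS TO THE TESTS

This appendix justifies the reading of faithfulness in Section 2.2, and is not used in the proof. It is known that faithful observability goes beyond ordinary faithfulness (Nabi & Bhattacharya, 2022). We show that the difference affects MBFS by placing the familiar noisy XOR example (see, e.g., Lee et al., 2026) inside the retained rows.

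Let $X,Y,W$ be binary, let only $X$ be partially observed, and let $R$ be its indicator. The edges are $Y\to X\leftarrow W$ and $Y\to R\leftarrow W$, so Assumptions 1 and 2 hold. Define the distribution as follows:

- $Y$ and $W$ are independent, and each equals $1$ with probability $2/3$.
- $\mathbb P(R=0\mid y,w)=2^{-1-y-w}$.
- $\mathbb P(X=1\mid y,w)$ is $3/4$ if $y=w$, and $1/4$ otherwise.

| $(y,w)$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $X=0,\ R=0$ | 1 | 3 | 3 | 1 |
| $X=1,\ R=0$ | 3 | 1 | 1 | 3 |
| $X=0,\ R=1$ | 1 | 9 | 9 | 7 |
| $X=1,\ R=1$ | 3 | 3 | 3 | 21 |

Table 1: The joint probabilities, multiplied by 72.

The only d-separations are those of $Y,W$ by $\varnothing$ and of $X,R$ by $\{Y,W\}$. Up to exchanging $Y$ and $W$, Table 2 covers every other pair and conditioning set. Each entry $(a,b,c,d)$ has $ad\ne bc$, which witnesses dependence. The distribution is therefore faithful in the ordinary sense.

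| Pair | Conditioning event and weights |
|---|---|
| $Y,W$ | $X=0$: $(2,12,12,8)$; $R=1$: $(4,12,12,28)$; $X=R=0$: $(1,3,3,1)$ |
| $X,R$ | none: $(8,26,8,30)$; $Y=0$: $(4,10,4,6)$ |
| $X,Y$ | none: $(14,20,10,28)$; $W=0$: $(2,12,6,4)$; $R=1$: $(10,16,6,24)$; $W=R=0$: $(1,3,3,1)$ |
| $R,Y$ | none: $(8,8,16,40)$; $W=0$: $(4,4,4,12)$; $X=0$: $(4,4,10,16)$; $W=X=0$: $(1,3,1,9)$ |

Table 2: Weights of the values $00,01,10,11$ of each pair, obtained from Table 1.

However, the first two rows of Table 1 show that $X\perp\!\!\!\perp Y\mid R=0$ and $X\perp\!\!\!\perp W\mid R=0$. Grow stops immediately, and Phase 2 has no indicator to examine. MBFS returns $\varnothing$, whereas $MB_{\mathcal G}(X)=\{Y,W\}$.
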